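# On Uniform Learning from Structural Descriptions: Identification in the Limit Reduces to Enumeration

Claude

*Autonomous unpublished manuscript*

**Abstract**

A uniform learner receives a description, namely a program enumerating partial-recursive functions, and has to identify the total functions among them. Zilles showed that one such learner can handle all solvable problems if solutions may be hidden in the descriptions. We determine what remains when the admissible descriptions form a *structural* set, that is, a set closed under effective selection of enumerated functions and under computable isometric recoding of their values.

For structural sets, with hypotheses in a fixed acceptable numbering, every uniform learner in the limit can be replaced by an enumeration strategy working in a partial numbering computed from the description. This holds even if finitely many anomalies are allowed. The classes that can be handled in this way are exactly those of the prediction type NV′. Either closure property alone still allows one learner to handle all classes identifiable in the limit, and the theorem fails for behaviourally correct learning.

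For *comb-closed* description sets, which disregard the distances between branchings, we characterize uniform learnability under each of Zilles's criteria by forbidden patterns.

# 1 Introduction

Suppose you are handed a box of programs, each printing a sequence of numbers. One of them prints an infinite sequence, which is read out to you term by term, and you are asked for a rule producing it. The obvious plan is to try the programs in order and to keep each one until it is contradicted. The plan fails if an earlier program prints some correct terms and then falls silent, because you cannot tell silence from slowness. Is there a better plan? Certainly, if whoever packed the box has slipped in instructions. We ask whether there is one when the box may have been repacked: some programs removed, the others reordered, and the printed symbols renamed.

This is a question about uniform inductive inference. In Gold's model [Go67] a strategy identifies the members of one class of recursive functions. A uniform strategy additionally reads a description of the class. Jantke [Ja79] found the first limits of such strategies, and Osherson, Stob and Weinstein [OSW88] studied them for languages. In the model of Zilles [Zi, Zi01a], a description is an index of a numbering of partial-recursive functions, and it describes the total functions in that numbering.

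Zilles proved that a single strategy solves all solvable problems from suitably chosen descriptions [Zi, Theorem 4.1]. She regards the proof as a trick, since each description contains the program of a learner. She also gave conditions that work without such help, notably discreteness and totality of the numbering. Her paper closes by asking how far strategies resembling identification by enumeration can reach. Later work compares inference criteria and studies unions of description sets [Zi01b, Zi02]. With a fixed hypothesis space it finds a hierarchy of criteria similar to the classical one.

The classical theory has a related question. Bārzdiņš conjectured that identification in the limit reduces to enumeration once self-referential coding is excluded. Fulk [Fu90] refuted this for learning that is robust under general recursive operators, and much of the usual hierarchy survives there [JSW01]. The case in which the learner is told the operator is studied in [CJSW04]. The closest positive result is due to Ott and Stephan [OS02]: if *one* learner identifies all primitive recursive images of a class, then the class lies in a numbering of total functions. Our requirement is of a different kind. The learner receives a complete description of each transformed problem, and our transformations never make an individual problem harder to identify in the limit.

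Section 3 defines structural description sets by two closure properties, selection and recoding. Section 4 proves the main theorem: **on a structural set, uniform identification in the limit with respect to an acceptable numbering is possible if and only if every description can be converted effectively into one on which the obvious plan works, in whatever order the programs are tried.** Thus identification with anomalies, exact identification, consistent identification and next-value prediction coincide on these sets. The description set may be arbitrarily complex, and the learner may inspect the code of the description.

Section 5 shows that both closure properties are needed. In particular, a learner can be hidden in a description so that it survives every selection of programs. That section also shows that behaviourally correct learning escapes the theorem.

Section 6 treats conditions that ignore the distances between branchings. Learning from trees and learning isolated branches have been studied in [CKKK97, MS04], among others. Here we classify all comb-closed conditions. Exactly three principles enable identification in the limit. Two extend Zilles's discreteness and totality conditions, and the third is covered by neither.

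# 2 Preliminaries

For the recursion theory used here, including the recursion theorem with parameters, see [Ro87].

## 2.1 Notation

$\mathcal R$ is the set of total recursive functions and $\mathbb N^*$ the set of finite strings of numbers. We identify a string with a function on an initial segment of $\mathbb N$, and a total function with an infinite sequence. The prefix relation is $\sqsubseteq$, and $f{\restriction}n=(f(0),\dots,f(n-1))$. Two sequences are *incompatible* if neither is a prefix of the other. They then *split* at the first position where they differ.

Fix an acceptable numbering $\tau$ of the unary partial-recursive functions and an acceptable numbering $\varphi$ of the binary ones. A number $b$, viewed as an index of the numbering $\varphi^b$, is a *description*. Its *rows* are the functions $\varphi^b_i$, and its *recursive core* is
$$\mathcal R_b=\{\varphi^b_i\mid i\in\mathbb N\}\cap\mathcal R .$$

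The *stem* of a partial function is its restriction to the longest initial segment of $\mathbb N$ on which it is defined. So a stem is a finite string or a total function. We write $r^b_i$ for the stem of $\varphi^b_i$, and $r^b_{i,s}$ for the finite prefix of it computed within $s$ steps. The superscript is dropped when $b$ is fixed.

## 2.2 Inference Criteria

A *strategy* $M$ is a partial-recursive function on strings. To learn $f\in\mathcal R$ it must be defined on all prefixes of $f$; including the empty prefix is harmless. The criteria impose the following further demands (see [CS83, Zi]).

- **EX:** the hypotheses $M(f{\restriction}n)$ converge to a $\tau$-index of $f$.
- **EX\*:** they converge to an index of a partial function differing from $f$ at finitely many arguments.
- **EX$_m$:** as EX, with at most $m$ mind changes. Initial outputs "?" are free.
- **CONS:** as EX, and each hypothesis agrees with the data it was produced from.
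- **TOTAL:** as EX, and each hypothesis is total. **CONS-TOTAL** demands both properties.
- **BC** (**BC\***): almost all hypotheses compute $f$ (a finite variant of $f$).
- **NV′:** $M(f{\restriction}n)=f(n)$ for almost all $n$.

The last criterion is next-value prediction by a strategy that may diverge on data from outside the class to be learned [BF72, Po74, CS83]. Each name also denotes the collection of classes learnable in that sense by one strategy.

**Definition 2.1 (Uniform Learnability)** *A set $B\subseteq\mathbb N$ is uniformly $I$-learnable if there is a partial-recursive $S$ such that, for every $b\in B$, the strategy $\lambda\sigma.S(b,\sigma)$ learns every member of $\mathcal R_b$ under the criterion $I$. The set $B$ covers a collection $J$ of classes if every $U\in J$ is contained in some $\mathcal R_b$ with $b\in B$.*

In the notation of [Zi], uniform learnability reads $\mathcal R_B\in\mathrm{uni}_{B,\tau}(I,I)$. Hypotheses are $\tau$-indices unless we say *in the given numberings*, in which case they are $\varphi^b$-indices. We do not use Zilles's variant in which hypothesis spaces are chosen non-effectively, since those spaces can themselves carry the solution.

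# 3 Definition of Structural Description Sets

## 3.1 The Closure Properties

**Definition 3.1 (Recoding)** *A recoding is a map $\pi:\mathbb N^*\to\mathbb N^*$ that fixes the empty string and satisfies $\pi(\sigma a)=\pi(\sigma)\,\pi_\sigma(a)$, where the $\pi_\sigma$ are uniformly recursive permutations of $\mathbb N$.*

Recodings extend to total functions. They are the computable bijective isometries of Baire space: they preserve lengths and splitting positions and only rename values.

**Definition 3.2 (Structural Description Sets)** *A set $B\subseteq\mathbb N$ is*

1. *selection-closed if $c\in B$ whenever $b\in B$, $g\in\mathcal R$ and $\varphi^c_n=r^b_{g(n)}$ for all $n$;*
2. *recoding-closed if $c\in B$ whenever $b\in B$, $\pi$ is a recoding and $\varphi^c_n=\pi(r^b_n)$ for all $n$;*
3. *structural if it has both properties.*

The first operation replaces a core by a subclass, and the second by a recoded copy. Both preserve membership of the core in EX.

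**Definition 3.3 (Clean Descriptions)** *A stall of $b$ is a finite stem $r^b_i$ that is a prefix of a member of $\mathcal R_b$. A description without stalls is clean.*

The following sets are structural:

- the descriptions of total numberings;
- the clean descriptions;
- the descriptions in which every total row has a prefix extended by no stem different from it.

The last set includes the discrete descriptions of [Zi, Theorem 6.13].

On input $(b,\sigma)$, the *temporarily conform* strategy TC [FKW95, Zi] returns the least $i$ such that $|\sigma|$ steps of computation reveal no conflict between $\varphi^b_i$ and $\sigma$. This is the obvious plan of the introduction. If $b$ is clean and $f\in\mathcal R_b$, every row different from $f$ has a stem incompatible with $f$. So TC converges to the least $\varphi^b$-index of $f$.

## 3.2 Basic Results

**Lemma 3.1** *There is a $q\in\mathcal R$ such that, for every $d$, the description $q(d)$ is clean, and $\mathcal R_{q(d)}$ consists of those $f\in\mathcal R_d$ that have no finite stem of $d$ as a prefix.*

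**Proof:** Call a string $\rho$ *safe* if no $r^d_i$ with $i\le|\rho|$ is a proper prefix of $\rho$. This is an r.e. property, since it says that each of these stems extends $\rho$ or is incompatible with it. Row $j$ of $q(d)$ copies $r^d_j$ for as long as all prefixes produced are safe. The total rows are then exactly as stated.

Let $u$ be a finite row of $q(d)$, say row $j$. Either $u=r^d_j$, or the next longer prefix of $r^d_j$ is unsafe. In both cases some finite stem of $d$ is a prefix of $u$. Hence no total row of $q(d)$ extends $u$.

*qed Lemma 3.1*

**Lemma 3.2** *An arbitrary set $B$ is uniformly NV′-learnable if and only if there is an $h\in\mathcal R$ such that $h(b)$ is clean and $\mathcal R_b\subseteq\mathcal R_{h(b)}$ for all $b\in B$. In that case $B$ is uniformly CONS-learnable.*

**Proof:** Given a uniform predictor, form one row for every string $\sigma$ by extending $\sigma$ with successive predictions. For $b\in B$, these rows include all of $\mathcal R_b$, and none of them ends at a prefix of a member of $\mathcal R_b$. Apply Lemma 3.1.

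Conversely, let $d=h(b)$ and $\sigma\sqsubseteq f\in\mathcal R_b$. Every stem of $d$ is incompatible with $\sigma$ or properly extends it. So we can find the least $i$ of the second kind. For long $\sigma$ this is the least $\varphi^d$-index of $f$. Returning $r^d_i(|\sigma|)$ gives a predictor, and returning a $\tau$-index computed from $(d,i)$ gives a consistent learner.

*qed Lemma 3.2*

# 4 Uniform Learning from Structural Description Sets

**Theorem 4.1** *For a structural set $B$ the following are equivalent.*

1. *$B$ is uniformly EX\*-learnable.*
2. *$B$ is uniformly EX-learnable.*
3. *$B$ is uniformly CONS-learnable.*
4. *$B$ is uniformly NV′-learnable.*
5. *There is an $h\in\mathcal R$ such that $h(b)$ is clean and $\mathcal R_b\subseteq\mathcal R_{h(b)}$ for all $b\in B$.*

*In particular, each of these conditions implies that TC identifies every $\mathcal R_b$, $b\in B$, in the numbering $\varphi^{h(b)}$.*

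**Proof:** Lemma 3.2 gives $4\Leftrightarrow5\Rightarrow3$, and $3\Rightarrow2\Rightarrow1$ is immediate. We prove $1\Rightarrow5$. Let $S$ be a uniform EX\*-learner for $B$.

The idea is to ask $S$ when a silent row should be overtaken. For each row of $b$ we show $S$ a recoded copy $F$ of that row, together with a second row running ahead of it. Whenever $S$ trusts the second row, we extend a guess $E$ for the original row. If the guess proves wrong, we arrange the recoding so that $S$ is wrong too. The second row never gets longer than some real row extending the guess. This keeps the experiment inside $B$.

**Construction for $b,i\in\mathbb N$.** Write $r_j=r^b_j$ and $r=r_i$. We build a description $c=c(b,i)$. By the recursion theorem with parameters we may use the strategy $M=\lambda\sigma.S(c,\sigma)$ while doing so.

Row $0$ of $c$ is a growing string $F$, and row $k+1$ is a growing string $G_k$. A row is *attached* while it copies $F$. Initially all rows are empty and all $G_k$ are attached. We also build strings $E_k$, which are not rows of $c$.

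Round $k$ begins with $F=\alpha_k$, where $\alpha_0$ is empty, at a time when $r{\restriction}|\alpha_k|$ has been computed. Detach $G_k$ and set $E_k:=r{\restriction}|\alpha_k|$. Then perform the following steps for $s=0,1,2,\dots$, until the round ends.

**(a)** Let $x=|F|$. If $|r_{i,s}|\le x$, do nothing. Otherwise:

- If $x<|E_k|$ and $E_k(x)\ne r(x)$, the round *ends with an error*.
- If not, append $0$ to $F$. If $|E_k|=x$, append $r(x)$ to $E_k$. If $|G_k|=x$, append $0$ to $G_k$.

**(b)** Look for the least $j\le s$ with $E_k\sqsubseteq r_{j,s}$ and $|r_{j,s}|>|G_k|$. If there is none, do nothing. Otherwise make $j$ the *witness* and append $0$ to $G_k$. If, in addition, $s$ steps of search reveal some $y\ge|E_k|$ with $\tau_{M(\alpha_k)}(y)=0$, append $r_j(|E_k|)$ to $E_k$.

**(c)** If $s$ steps of search reveal some $n$ such that $M(\alpha_k)$ and $M(\alpha_k0^n)$ are defined and different, the round *ends with a mind change*.

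Throughout the round, $F$ and $G_k$ are prefixes of $\alpha_k0^\infty$, we have $|F|\le|E_k|\le|G_k|$, and $r{\restriction}|F|\sqsubseteq E_k$. Moreover:

$$\text{if }|F|<|E_k|,\text{ the current witness } j \text{ satisfies } E_k\sqsubseteq r_j \text{ and } |G_k|\le|r_j|.\tag{$*$}$$

Indeed, step (b) establishes $(*)$ whenever it acts. Step (a) changes $E_k$ or $G_k$ only when it leaves $|F|=|E_k|$.

When the round ends, proceed as follows.

- *After an error at $x$.* Put $x_k:=x$ and $L_k:=|G_k|$, and let $j_k$ be the witness. By $(*)$, the stems $r_{j_k}$ and $r$ split at $x_k$, and $x_k<L_k\le|r_{j_k}|$. Continue $G_k$ with the values $r_{j_k}(L_k),r_{j_k}(L_k+1),\dots$ as far as this stem goes. The value $E_k(x)$ was set in step (b), so we know some $y\ge x$ with $\tau_{M(\alpha_k)}(y)=0$. Extend $F$ to $\alpha_{k+1}:=F1^{y-x+1}$.
- *After a mind change at $\alpha_k0^n$.* Extend both $F$ and $G_k$ to $\alpha_{k+1}:=G_k0^{n+1}$, and attach $G_k$ again.

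In either case, extend $E_k$ by zeros to a total function. Then wait until $r{\restriction}|\alpha_{k+1}|$ has been computed and begin round $k+1$. This completes the construction.

Now let $b\in B$. We shall exclude the following two outcomes.

- **(I)** There are infinitely many rounds.
- **(II)** Some round $k$ never ends, and $E_k$ stays finite and is a prefix of some $f\in\mathcal R_b$.

**Claim 1** In both outcomes $c\in B$.

**Claim 2** Neither outcome occurs.

*Proof of Claim 1:* In outcome (I), both $r$ and $F$ are total. Put $u=r$ and $v=F$.

In outcome (II), step (b) acts infinitely often, because a row equal to $f$ is available. So $G_k=\alpha_k0^\infty$. Step (a) acts only finitely often, because $|F|\le|E_k|$. So finally $|F|=|r|$ and $r\sqsubseteq E_k\sqsubseteq f$. Put $u=f$ and $v=G_k$.

In both outcomes $u$ and $v$ are recursive, $r\sqsubseteq u$, $F\sqsubseteq v$ and $|r|=|F|$. Let $l$ range over the rounds that end with an error. Define a recoding by these requirements.

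- For $\sigma=u{\restriction}x$, the permutation $\pi_\sigma$ sends $u(x)$ to $v(x)$. If $x=x_l$, it also sends $r_{j_l}(x)$ to $0$. This is possible because then $r_{j_l}(x)\ne u(x)$ and $v(x)=1$.
- For $\sigma=r_{j_l}{\restriction}z$ with $x_l<z<L_l$, it sends $r_{j_l}(z)$ to $0$.
- For all other $\sigma$ it is the identity.

In the first two cases take the first permutation of finite support that meets the requirement. Since $|\alpha_l|\le x_l<|\alpha_{l+1}|$, the positions $x_l$ are distinct and the cases do not conflict. The definition is effective. In outcome (II) there are only finitely many $l$. In outcome (I) we can run the construction until some $\alpha_l$ is longer than $\sigma$.

By construction $\pi(u)=v$, $\pi(r)=F$ and $\pi(r_{j_l})=G_l$. Put $g(l+1)=j_l$ for each error round $l$. In outcome (II) let $g(k+1)$ be a $\varphi^b$-index of $f$. Put $g(n)=i$ for all remaining $n$; the corresponding rows equal $F$. Then $g$ is recursive and $\varphi^c_n=\pi(r_{g(n)})$ for all $n$. As $B$ is structural, $c\in B$.

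*qed Claim 1*

*Proof of Claim 2:* In outcome (I) we have $F\in\mathcal R_c$. By Claim 1, $M$ converges on $F$ to an index $e$ of a finite variant of $F$. A mind change ending a round occurs on prefixes of $F$. Hence almost all rounds $k$ end with an error and have $M(\alpha_k)=e$. Each of them supplies some $y$ with $|\alpha_k|\le y<|\alpha_{k+1}|$ and $\tau_e(y)=0\ne1=F(y)$. This gives infinitely many anomalies, a contradiction.

In outcome (II) we have $\alpha_k0^\infty\in\mathcal R_c$, so $M$ learns this function. As the round never ends, the final hypothesis is $M(\alpha_k)$. Hence $\tau_{M(\alpha_k)}(y)=0$ for almost all $y$. Since step (b) acts infinitely often, it extends $E_k$ infinitely often. This is again a contradiction.

*qed Claim 2*

Finally, let $d(b)$ be a description, computed from $b$, whose rows are all the strings $E_k$ begun in the constructions for $(b,i)$, $i\in\mathbb N$. Let $b\in B$.

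Suppose $r_i$ is total. Then all waits between rounds end. Since (I) is excluded, some round $k$ lasts forever. Step (a) acts infinitely often in that round, so $E_k=r_i$. Thus $\mathcal R_b\subseteq\mathcal R_{d(b)}$.

A finite row of $d(b)$ belongs to a round that never ends. Since (II) is excluded, it is not a prefix of a member of $\mathcal R_b$. By Lemma 3.1, $h(b)=q(d(b))$ satisfies condition 5.

*qed Theorem 4.1*

We can now say exactly what becomes of Zilles's universality theorem on structural sets.

**Corollary 4.2** *A collection $J$ of classes is covered by a structural, uniformly EX-learnable set if and only if $J\subseteq\mathrm{NV}'$. The same holds with EX\* or CONS in place of EX. The set of all clean descriptions serves for every such $J$.*

**Proof:** Necessity follows from condition 4 of Theorem 4.1. Conversely, the construction in the first half of Lemma 3.2 turns a predictor for $U$ into a clean description whose core contains $U$. The clean descriptions form a structural set, which is uniformly CONS-learnable by Lemma 3.2.

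*qed Corollary 4.2*

A TOTAL-learner can predict by evaluating its current hypothesis. With Lemma 3.2 and the known separation of CONS from EX (see [Zi, Theorem 2.9]), this gives
$$\mathrm{TOTAL}\subseteq\mathrm{NV}'\subseteq\mathrm{CONS}\subsetneq\mathrm{EX}.$$
So structural descriptions suffice for all problems in TOTAL. But some problems in EX have no description at all that belongs to a structural, uniformly EX-learnable set.

# 5 Bounds of the Main Theorem

Fix a uniformly recursive list $M_0,M_1,\dots$ of total strategies such that every class in EX is learned by one of them. The usual delaying of partial strategies provides such a list.

## 5.1 The Influence of the Closure Properties

Zilles hides a learner in a single row, which selection can delete. One might expect selection alone to prevent this sort of coding. It does not.

**Theorem 5.1** *All of EX is covered*

1. *by a selection-closed, uniformly EX-learnable set, and*
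2. *by a recoding-closed, uniformly EX-learnable set.*

For part 1 we arrange that every program for a stall is larger than the code of the hypothesis that produced it. A stall thus betrays a bound on its origin, however it is presented. Learning from a bound on a program is due to Freivalds and Wiehagen [FW79]. The use of an index as a source of such bounds is also central in [HR15].

**Proof of part 1:** Fix $e$. A *turn* is the empty string or a string $\rho a$ with $M_e(\rho a)\ne M_e(\rho)$. Let $V_e$ consist of the functions that $M_e$ EX-learns and the functions $\gamma0^\infty$ for turns $\gamma$.

Regard each number $\kappa$ as a *label* $\langle e,\sigma\rangle$. Let $\psi_\kappa$ be the union of all strings $\rho\sqsupseteq\sigma$ such that $\tau_{M_e(\sigma)}$ extends $\rho$ and $M_e$ is constant on the strings from $\sigma$ to $\rho$. Let $\mathrm{len}(p)\le\infty$ be the length of the stem of $\tau_p$.

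We define a description $b_e$. It has the row $0^\infty$. It has a further potential row for each label $\kappa=\langle e,\sigma\rangle$, each $Q\subseteq\{0,\dots,\kappa\}$ and each $\ell>|\sigma|$, which behaves as follows.

- Whenever we discover an $n\ge\ell$ with $|\psi_\kappa|\ge n$ and $\mathrm{len}(p)>n$ for all $p\in Q$, the row is extended to $\psi_\kappa{\restriction}n$. The row is listed in $b_e$ only once this has happened.
- If a listed row is found to have some $p\le\kappa$ outside $Q$ with $\mathrm{len}(p)\ge\ell$, it is *released*. From then on it copies $\psi_\kappa$ without restriction. Meanwhile it searches for a turn $\gamma$ such that $\gamma0^\infty$ extends its current content. If it finds one, it becomes $\gamma0^\infty$.

All rows are stems, and $\mathcal R_{b_e}\subseteq V_e$.

**Claim 1** Every $f$ learned by $M_e$ lies in $\mathcal R_{b_e}$.

**Claim 2** If a row $\rho$ with label $\kappa=\langle e,\sigma\rangle$ is a stall, then $\sigma\sqsubseteq\rho\sqsubseteq\psi_\kappa$, and every $\tau$-index of $\rho$ exceeds $\kappa$.

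*Proof of Claim 1:* We have $f=\psi_\kappa$ for some $\kappa=\langle e,\sigma\rangle$. Take $Q=\{p\le\kappa\mid\tau_p\text{ is total}\}$. Take $\ell$ larger than $|\sigma|$ and than all finite $\mathrm{len}(p)$ with $p\le\kappa$. The corresponding row is never released and equals $f$.

*qed Claim 1*

*Proof of Claim 2:* Let $\rho\sqsubseteq f\in V_e$, and suppose the row is released. Being finite, it equals $\psi_\kappa$, and no $\gamma0^\infty$ with $\gamma$ a turn extends it. So $f$ is learned by $M_e$, and $f$ has no turn beyond $\rho$. Then $M_e(\sigma)$ is the final hypothesis on $f$. Thus $\psi_\kappa=f$, contradicting finiteness.

So the row is never released, and $\sigma\sqsubseteq\rho\sqsubseteq\psi_\kappa$. We have $\mathrm{len}(p)>|\rho|$ for $p\in Q$, and $\mathrm{len}(p)<\ell\le|\rho|$ for all other $p\le\kappa$.

*qed Claim 2*

Let $B$ contain every $c$ for which there is an $e$ such that all rows of $c$ are rows of $b_e$. This set is selection-closed, and by Claim 1 it covers EX. We describe a learner for $c\in B$ and $f\in\mathcal R_c$. It does not know $e$.

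For an arbitrary label $\kappa=\langle e',\sigma\rangle$ with $\sigma\sqsubseteq f$, let $m(\kappa)$ be the least $m>|\sigma|$ with $M_{e'}(f{\restriction}m)\ne M_{e'}(\sigma)$. Put $m(\kappa)=0$ if there is no such $m$ or if $\sigma\not\sqsubseteq f$. This number is computable in the limit from $f$.

Compute a $\tau$-index $p_n$ of each row $\varphi^c_n$. Call $n$ *eligible* if $r^c_n\sqsubseteq f$ and $|r^c_n|>m(\kappa)$ for all $\kappa<p_n$. Eligibility is decidable in the limit, and every $\varphi^c$-index of $f$ is eligible. So the learner can find the least eligible $n$ in the limit.

Suppose row $n$ is not $f$. Then it is a stall $\rho$, and by Claim 2 it has a label $\kappa=\langle e,\sigma\rangle<p_n$. The strategy $M_e$ is constant from $\sigma$ to $\rho$, and $|\rho|>m(\kappa)$. This forces $m(\kappa)=0$, so $f$ has no turn beyond $\sigma$. As $f\in V_e$, either $f=\tau_{M_e(\sigma)}$ or $f=\sigma0^\infty$.

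In every case, a program for $f$ occurs in the finite list consisting of $p_n$ and, for each $\langle e',\sigma\rangle<p_n$, the number $M_{e'}(\sigma)$ and an index of $\sigma0^\infty$. The learner finds this list in the limit and discards the programs seen to contradict $f$. It outputs a program that runs the remaining ones in parallel and returns the first value obtained. These hypotheses converge to an index of $f$.

**Proof of part 2:** Let $b'_e$ have row $0$ equal to $0^e$. Let its odd rows be all finite strings in a fixed effective order, and let row $2n+2$ be row $n$ of $b_e$. Let $B$ consist of all descriptions obtained from some $b'_e$ by a recoding $\pi$. This set is recoding-closed and covers EX.

Given $c\in B$, the odd rows yield a program for $\pi$, and the length of row $0$ yields $e$ in the limit. Run the learner of part 1 on $b_e$ and $\pi^{-1}(f)$, and apply $\pi$ to the stems of its hypotheses.

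*qed Theorem 5.1*

## 5.2 Behaviourally Correct Identification

**Theorem 5.2** *There is a structural, uniformly BC-learnable set containing a description $b$ with $\mathcal R_b\notin\mathrm{EX}$.*

**Proof:** We pad the standard construction separating BC from EX (compare [CS83] and [Zi, Theorem 5.6]). Partition the positive integers effectively into infinite sets $C_0,C_1,\dots$

For each $e$, start with a string $\alpha_0=e0\cdots0$ whose length lies in $C_e$. Given $\alpha_k$, list the rows $\alpha_k0^\infty$ and $\alpha_k10^\infty$. Search for $a\in\{0,1\}$ and $n$ with $M_e(\alpha_ka0^n)\ne M_e(\alpha_k)$. On success let $\alpha_{k+1}=\alpha_ka0^m$, where $m\ge n$ is chosen so that $|\alpha_{k+1}|$ lies in $C_e$ and exceeds the number of steps used so far. Also list the row $F_e=\bigcup_k\alpha_k$.

Let $b$ describe all these rows, for all $e$. If a search fails, $M_e$ has the same limit on two different total rows. If none fails, $M_e$ diverges on the total row $F_e$. Hence $\mathcal R_b\notin\mathrm{EX}$.

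The set $D_e\subseteq C_e$ of the lengths $|\alpha_k|$ is decidable, uniformly in $e$. Rows beginning with $e$ split only at positions in $D_e$. If $D_e$ is infinite, they are all total.

Let $B$ be the smallest structural set containing $b$. Each of its members arises from $b$ by one selection and one recoding. Given $c\in B$ and a string $\sigma$ of length $x\ge1$, run the first $x$ rows of $c$ for $x$ steps. If two rows beginning with $\sigma(0)$ are seen to split, the position of the split determines their original first value $e$. Now predict as follows.

- If $e$ has been found and $x\in D_e$, inspect the rows in order. For each, wait until it is incompatible with $\sigma$ or properly extends $\sigma$. Use the next value of the first row of the latter kind.
- Otherwise, use the next value of any row found to extend $\sigma$ properly.

Let $f\in\mathcal R_c$. If no two rows beginning with $f(0)$ split, all predictions are correct. Otherwise $e$ is found for almost all $x$, and predictions outside $D_e$ are correct. If $D_e$ is infinite, $f$ extends no stall. The predictions on $D_e$ are then defined and eventually come from the least index of $f$.

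In all cases almost all predictions are defined and correct. A BC-learner outputs, on input $\sigma$, a program that extends $\sigma$ by successive predictions.

*qed Theorem 5.2*

# 6 Uniform Learning from Comb-Closed Description Sets

The learner in Theorem 5.2 extracts information from the positions of branchings. We now consider conditions that depend only on their order.

## 6.1 Characterization by Forbidden Patterns

Let $f\in\mathcal R_b$, and let $r\ne f$ be a stem of $b$. We say that $r$ *leaves $f$ at $x$* if their longest common prefix has length $x$. Its *kind* is

- $\mathsf t$ if $r$ is total;
- $\mathsf d$ (dead end) if $r$ is finite and incompatible with $f$;
- $\mathsf s$ (stall) if $r$ is a finite prefix of $f$.

In the first two cases $x$ is a *branching position* of $f$.

**Definition 6.1 (Combs)** *A finite or infinite word $w=w_1w_2\cdots$ over $\{\mathsf t,\mathsf d,\mathsf s\}$ occurs in $b$ if some $f\in\mathcal R_b$ is left, at strictly increasing positions, by stems of kinds $w_1,w_2,\dots$ If the rows of $b$ are exactly $f$ and these stems, possibly repeated, then $b$ is a comb of type $w$ with spine $f$.*

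*$L(B)$ is the set of words occurring in members of $B$, and $B$ avoids $w$ if $w\notin L(B)$. The set $B$ is comb-closed if it contains every comb whose type lies in $L(B)$.*

Note that $L(B)$ is closed under subsequences. Consider any condition on the family of stems that passes to subfamilies and depends only on its abstract tree, with the stems marked as finite or total. Such a condition defines a comb-closed set. The three examples in Section 3.1 are of this form.

We use four properties of $B$:

- **(A)** $B$ avoids $\mathsf t^\omega$ and $\mathsf d^\omega$.
- **(E)** For some $n$, $B$ avoids $\mathsf t^n\mathsf s$ and $\mathsf d^n\mathsf s$.
- **(M)** For some $n$, $B$ avoids $\mathsf t^\omega$ and $\mathsf d^n\mathsf s$.
- **(T)** For some $n$, $B$ avoids $\mathsf t^n\mathsf s$, $\mathsf t^n\mathsf d$ and $\mathsf d^n$.

**Theorem 6.1** *Let $B$ be comb-closed.*

1. *For each $I\in\{\mathrm{NV}',\mathrm{CONS},\mathrm{EX},\mathrm{BC}\}$, $B$ is uniformly $I$-learnable if and only if (A), (E) or (M) holds.*
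2. *For each $I\in\{\mathrm{TOTAL},\text{CONS-TOTAL}\}$, $B$ is uniformly $I$-learnable if and only if (A) or (T) holds.*
3. *$B$ is uniformly $\mathrm{EX}_m$-learnable if and only if it avoids all words in $\{\mathsf t,\mathsf d\}^{m+1}$.*
4. *For each $I\in\{\mathrm{BC},\mathrm{BC}^*\}$, $B$ is uniformly $I$-learnable in the given numberings if and only if it avoids $\mathsf s^\omega$ and (A), (E) or (M) holds.*
5. *$B$ is uniformly EX-learnable in the given numberings if and only if it avoids $\mathsf s$.*

*All "if" directions hold for arbitrary $B$.*

With respect to $\tau$, every set is uniformly BC\*-learnable, because $\mathcal R\in\mathrm{BC}^*$ [CS83].

Discreteness is a case of (A), and totality is a case of (E) and (T). Property (M) is a separate principle. For example, the set of all descriptions avoiding $\mathsf t^\omega$ and $\mathsf{ds}$ contains combs of type $\mathsf d^\omega$ and of every type $\mathsf t^n\mathsf s$. It satisfies (M), but neither (A) nor (E).

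## 6.2 Sufficiency

**Parts 1 and 4.** We first construct sets $Z_b\subseteq\mathbb N^*$, r.e. uniformly in $b$, such that for $b\in B$:

- **(Z1)** every stall of $b$ lies in $Z_b$;
- **(Z2)** if $f\in\mathcal R_b$ has infinitely many branching positions, only finitely many of its prefixes lie in $Z_b$.

Under (A), every $f$ has finitely many branching positions, and we take $Z_b=\mathbb N^*$. For the other cases, let $X(\rho)$ be the set of $i\le|\rho|$ such that $r_{i,|\rho|}$ is incompatible with $\rho$.

Under (E), put $\rho\in Z_b$ if the stems indexed by $X(\rho)$ split from $\rho$ at fewer than $2n$ positions. A stall preceded by $2n$ branching positions would yield $\mathsf t^n\mathsf s$ or $\mathsf d^n\mathsf s$, so (Z1) holds. Any $2n$ branching positions of $f$ are eventually seen, so (Z2) holds.

Under (M), put $\rho\in Z_b$ if the stems $r_i$ with $i\in X(\rho)$ and $|r_i|<|\rho|$ split from $\rho$ at fewer than $n$ positions. This is r.e.: wait until enough stems have reached length $|\rho|$. The stems that never do so are dead ends, so avoiding $\mathsf d^n\mathsf s$ gives (Z1). If $f$ has infinitely many branching positions, avoiding $\mathsf t^\omega$ supplies $n$ dead ends at distinct positions. They keep all sufficiently long prefixes of $f$ out of $Z_b$.

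Given $b$ and $\sigma$, we *choose* a row as follows. First find some $j$ such that $r_j$ properly extends $\sigma$. Then, for $i=0,\dots,j-1$ in turn, wait for a stage $s\ge|\sigma|$ at which $r_{i,s}$

- properly extends $\sigma$, or
- is incompatible with $\sigma$, or
- has been enumerated into $Z_b$.

If the first alternative holds, choose $i$ and stop. Otherwise pass to the next row. If no $i<j$ is chosen, choose $j$.

Let $\sigma\sqsubseteq f\in\mathcal R_b$. By (Z1) the procedure terminates.

Suppose $f$ has infinitely many branching positions, and let $i^*$ be its least index. For long $\sigma$, no earlier row extends $\sigma$, and by (Z2) row $i^*$ is not passed over. So $i^*$ is chosen.

Suppose $f$ has finitely many branching positions. For long $\sigma$, every stem extending $\sigma$ is $f$ or a prefix of $f$. If $B$ avoids $\mathsf s^\omega$, then for long $\sigma$ every such stem is $f$ itself.

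Thus the next value of the chosen row gives an NV′-learner. Lemma 3.2 supplies the other criteria of part 1. In part 4, the index of the chosen row gives a BC-learner.

**Parts 2 and 3.** We use the amalgamation from [Zi, Theorem 6.13]. Let $a_\sigma(x)=r_j(x)$ for the first $j$ found with $\sigma\sqsubseteq r_j$ and $|r_j|>x$. For $\sigma\sqsubseteq f\in\mathcal R_b$, the function $a_\sigma$ is total and extends $\sigma$. If $a_\sigma(x)\ne f(x)$, then $f$ has a branching position in $[\,|\sigma|,x\,]$.

Start with the amalgam of the empty string. Whenever the current hypothesis is contradicted by the input $\sigma$, replace it by $a_\sigma$. All hypotheses are total and consistent, and distinct mind changes use distinct branching positions. This settles part 3 and case (A) of part 2.

Under (T), use this learner until $2n$ branching positions have been seen within the current input $\alpha$. If that never happens, it succeeds. Otherwise at least $n$ of these positions carry total stems, since $\mathsf d^n$ is avoided. A finite stem extending $\alpha$ would then yield $\mathsf t^n\mathsf s$ or $\mathsf t^n\mathsf d$. So all rows extending $\alpha$ are total. Enumerate them, and from then on output the first one that agrees with the data.

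**Part 5.** Avoiding $\mathsf s$ means that all descriptions are clean, so TC succeeds.

## 6.3 Necessity

Suppose $S$ is a successful learner although the stated condition fails. In each case we use the recursion theorem to build a comb $c\in B$ on which $M=\lambda\sigma.S(c,\sigma)$ fails.

For parts 1–4 the construction runs in rounds. In round $k$ a string $G_k$ grows along $\alpha_k0^\infty$, by at least one symbol; $\alpha_0$ is empty. When the round ends, $G_k$ is treated according to one of three policies.

- *Keep:* continue it with zeros forever.
- *Stop:* never extend it again.
- *Delay:* append one zero at the end of each later round.

The first policy underlies the non-union theorem [Ba74, BB75]. The second underlies the diagonalizations in [Ja79] and [Zi, Theorem 6.1].

**Part 1.** It suffices to defeat a BC-learner. Since (A), (E) and (M) all fail and $L(B)$ is closed under subsequences, one line of the following table applies.

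| $L(B)$ contains | Policy |
|---|---|
| $\mathsf t^\omega$ and all $\mathsf t^n\mathsf s$ | keep |
| $\mathsf t^\omega$ and all $\mathsf d^n\mathsf s$ | delay |
| $\mathsf d^\omega$ and all $\mathsf d^n\mathsf s$ | stop |

Row $k+1$ is $G_k$. During round $k$, row $0$ and all rows beyond $k+1$ equal $\alpha_k$. The round ends when we find some $\sigma=\alpha_k0^n$ such that $\tau_{M(\sigma)}$ extends $\sigma0$. Extend $G_k$ to include $\sigma0$, apply the policy, and put $\alpha_{k+1}=\sigma1$.

If round $k$ never ends, $c$ is a comb with spine $\alpha_k0^\infty$. Its type is $\mathsf t^k\mathsf s$ under *keep* and $\mathsf d^k\mathsf s$ otherwise. So $c\in B$, but from $\alpha_k$ on $M$ never gives a correct hypothesis for the spine.

If all rounds end, $c$ is a comb with spine $\bigcup_k\alpha_k$. Its type is $\mathsf d^\omega$ under *stop* and $\mathsf t^\omega$ otherwise. Again $c\in B$, and $M$ gives infinitely many wrong hypotheses.

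**Part 4.** It suffices to defeat a BC\*-learner. If (A), (E) and (M) fail, repeat the construction of part 1, but end round $k$ on finding some $\sigma=\alpha_k0^n$ for which $M(\sigma)$ is defined and nonzero.

Every round ends, since otherwise $c\in B$ and row $0$ is finite. So the spine has infinitely many ones, while every row other than row $0$ is finite or almost everywhere zero. Hence infinitely many hypotheses are not finite variants of the spine.

If instead $\mathsf s^\omega\in L(B)$, use the same test with the policy *stop*. Let $\alpha_{k+1}$ be a string of zeros longer than both $\sigma$ and $G_k$. An unending round $k$ would give a comb of type $\mathsf s^{k+1}$ on which $M$ fails. So all rounds end and the type is $\mathsf s^\omega$. Then $M$ names finite rows infinitely often on the spine $0^\infty$.

**Part 2.** It suffices to defeat a TOTAL-learner. If $L(B)$ contains $\mathsf t^\omega$ and all $\mathsf t^n\mathsf s$, part 1 applies. Otherwise the failure of (A) and (T) leaves three cases.

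| $L(B)$ contains | Policy |
|---|---|
| $\mathsf t^\omega$ and all $\mathsf t^n\mathsf d$ | keep |
| $\mathsf t^\omega$ and all $\mathsf d^n$ | delay |
| $\mathsf d^\omega$ | stop |

Again row $k+1$ is $G_k$. During round $k$, row $0$ and all rows beyond $k+1$ equal $\alpha_k1$. The round ends when $v=\tau_{M(\alpha_k)}(|\alpha_k|+1)$ has been computed. Then $\alpha_{k+1}$ is $\alpha_k1$ followed by the value $v+1$.

An unending round $k$ gives a comb in $B$ of type $\mathsf t^k\mathsf d$ or $\mathsf d^{k+1}$. Then $M$ has no total hypothesis at the prefix $\alpha_k$ of the spine. If all rounds end, we get a comb in $B$ of type $\mathsf t^\omega$ or $\mathsf d^\omega$, and every $M(\alpha_k)$ is wrong for its spine.

**Part 3.** Let $w\in L(B)\cap\{\mathsf t,\mathsf d\}^{m+1}$. End the rounds $k=0,\dots,m$ as in part 1. Keep $G_k$ if $w_{k+1}=\mathsf t$, and stop it otherwise. Round $m+1$ lasts forever. This time row $s$ of $c$ is the string $G_k$ whose round is in progress at stage $s$ of the construction, so there are no stalls.

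The type of $c$ is a prefix of $w$. Hence $c\in B$, and all rounds $k\le m$ end. The hypothesis ending such a round extends $\sigma0$, whereas those ending later rounds, and the final correct one, extend $\sigma1$. So $M$ outputs at least $m+2$ different hypotheses on the spine.

**Part 5.** Let $\mathsf s\in L(B)$. All even rows of $c$ are one growing string of zeros, and all odd rows are another. In round $k$ only the rows with the parity of $k$ grow, by at least one symbol. The round ends when we find some $n\ge k$ such that $M(0^n)$ has that parity.

If a round never ends, $c$ has type $\mathsf s$ and $M$ does not converge to a total row. If all rounds end, $c$ has the empty type and $M$ diverges on $0^\infty$. In both cases $c\in B$.

*qed Theorem 6.1*
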